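\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

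\keywords{partial differential equations, behaviours, time-controllability, limit varieties, plurisubharmonic functions, semialgebraic sets}
\subjclass[2020]{Primary 93B05; Secondary 35E20, 93C20, 32U05}

\title[Time-controllability of smooth behaviours]{Semialgebraic characterization of time-controllability of smooth behaviours of constant coefficient systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an arbitrary polynomial matrix $M$ and any number $d$ of space variables, we characterize time-controllability of the behaviour formed by all smooth solutions on $\mR^{d+1}$, with no periodicity or growth restriction, of
$$
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0.
$$
The criterion is a uniform connectivity property of the limits at infinity of the varieties associated with $M$. Such a behaviour is controllable in arbitrarily short time if it is controllable at all. The matrices of given size and bounded degree with a controllable smooth behaviour form a real semialgebraic set, and membership is decidable when the coefficients are algebraic numbers.
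\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq1$, let $\calR:=\mC[\xi_1,\dots,\xi_d,\tau]$, and let $M\in\calR^{m\times n}$. Substituting $\partial/\partial x_k$ for $\xi_k$ and $\partial/\partial t$ for $\tau$ gives a system of partial differential equations on $\mR^{d+1}$,
$$
M(\partial)w:=M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0 .
$$
Willems' behavioural theory \cite{PW} studies the set of solutions, here
$$
\fB(M):=\{w\in(C^\infty(\mR^{d+1}))^n:M(\partial)w=0\},
$$
and asks how its control theoretic properties can be read off from $M$.

Sasane \cite{Sas14} examined autonomy and controllability for spatially periodic solutions, where the system splits into ordinary differential equations. His point of departure was the test for autonomy of unrestricted solutions of a scalar equation, $\deg p=\deg p(\mathbf 0,\tau)$, from \cite{STW}. The companion test for controllability of unrestricted solutions is the subject of the open problem \cite{Sas04}. In this article we give such a test for smooth solutions, for all systems and in all dimensions. The results are Theorem~\ref{main} (the criterion) and Corollary~\ref{decide} (its semialgebraic nature).

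\subsection{Time-controllability}

\begin{definition}
The behaviour $\fB(M)$ is {\em time-controllable} if for all $w_1,w_2\in\fB(M)$ there are $T\geq0$ and $w\in\fB(M)$ with $w=w_1$ for $t<0$ and $w=w_2$ for $t>T$. If a given $T$ works for all pairs, then $\fB(M)$ is {\em controllable in time $T$}.
\end{definition}

For ordinary differential equations this is decided by the Hautus rank test \cite{PW}. Patching across arbitrary separated sets is possible exactly when the module of the system is torsion free \cite{PS}, but patching in time alone is a much weaker demand. The notion was studied in \cite{STW}, where approximate time-controllability of scalar equations is characterized. The approximate and exact notions differ \cite{SC}. Related constructions are the fundamental solutions supported in a strip of Jones \cite{Jon} and Littman \cite{Lit}, and Kalmes' solutions supported in a slab \cite{Kal}. These concern particular classes of scalar operators.

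\subsection{Limit varieties and the main result}

We write $\zeta=(\xi,\tau)\in\mC^d\times\mC$ and $\be=(\mathbf 0,1)$, and call $\mC\be$ the {\em axis}. Put
$$
\Pi_\eta:=\{\zeta:|\xi|<\eta|\tau|\}.
$$
Let $\calM$ be the quotient of $\calR^{1\times n}$ by the submodule generated by the rows of $M$. The {\em associated varieties} of $M$ are the sets
$$
V_\fp:=\{\zeta:p(i\zeta)=0\textrm{ for all }p\in\fp\},
$$
where $\fp$ runs over all associated primes of $\calM$, embedded ones included.

\begin{definition}
A {\em limit variety} of an algebraic set $V\subset\mC^{d+1}$ is a closed set $W$, possibly empty, which is the limit of a sequence
$$
(V-c_j)/s_j,\qquad c_j\in\mR^{d+1},\quad s_j\to+\infty,
$$
in the sense of pointwise convergence of distance functions.
\end{definition}

Note that the centres $c_j$ are real. For a hypersurface $\{P=0\}$, the limit varieties are the zero sets of the limits of the normalized polynomials $P(c_j+s_j\zeta)$.

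\begin{definition}\label{tc}
$V$ is {\em time-connected} if for every $\eta>0$ there is a $\delta>0$ such that the following holds for every limit variety $W$ of $V$: each irreducible component of the analytic set $W\cap\Pi_\eta$ that meets the ball $B(\be,\delta)$ contains a sequence along which $|\tau|\to\infty$ and $\xi/\tau\to0$.
\end{definition}

In words, from any regular point of $W$ close to $\be$ one can travel to infinity in the direction of the axis, through regular points of $W$ and without leaving a narrow cone.

\begin{theorem}\label{main}
For every $M\in\calR^{m\times n}$, the following are equivalent:
\begin{enumerate}
\item $\fB(M)$ is time-controllable.
\item $\fB(M)$ is controllable in time $T$ for every $T>0$.
\item Every associated variety of $M$ is time-connected.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{decide}
Fix $d,m,n$ and a bound on the degrees. The matrices $M$ for which $\fB(M)$ is time-controllable form a semialgebraic set in the real and imaginary parts of the coefficients. There is an algorithm deciding time-controllability of $\fB(M)$ for matrices whose coefficients are algebraic numbers.
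\end{corollary}

The passage from a solvability question to an estimate on a variety follows Ehrenpreis \cite{Ehr} and H\"ormander \cite{Hor73}. Limit varieties go back to H\"ormander's localizations at infinity \cite[Chapters~10, 11]{Hor}, and Braun, Meise and Taylor \cite{BMT} used them to analyse other Phragm\'en--Lindel\"of conditions.

\section{Preliminaries}

We abbreviate plurisubharmonic to psh, and allow psh functions to be identically $-\infty$. Put
$$
\lambda(\zeta):=|\im\zeta|+\log(3+|\zeta|),\qquad \rho(\zeta):=|\xi|/|\zeta|.
$$
We call $\rho$ the {\em slope}. For $f\in\calE'(\mR^{d+1})$, let $\widehat f(\zeta):=\langle f,e^{i(x\cdot\xi+t\tau)}\rangle$. We use standard facts on semialgebraic sets \cite{BCR} and on analytic sets \cite{Chi}.

\subsection{The fundamental principle}

We need the following results of Ehrenpreis, Malgrange and Palamodov \cite{Ehr,Pal}. The $\calR$-module $C^\infty(\mR^{d+1})$ is injective. There are finitely many associated varieties $V_a$ of $M$ (with repetitions), and rows $\partial_a$ of differential operators in $\zeta$ with polynomial coefficients, with two properties. First, $\partial_a\widehat f=0$ on $V_a$ whenever $f\in M(-\partial)^\top(\calE')^m$. Second, for each $w\in\fB(M)$ there are measures $\mu_a$ on $V_a$ such that
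\begin{equation}\label{FP}
\langle f,w\rangle=\sum_a\int\partial_a\widehat f\,d\mu_a\quad(f\in(\calE')^n),\qquad\int e^{L\lambda}\,d|\mu_a|<\infty\quad\textrm{for all }L.
\end{equation}
If $\calM=\calR/\fp$ with $\fp$ prime, the single pair $(V_\fp,1)$ suffices.

\subsection{Equations for limit varieties}\label{eqns}

Let $V$ be irreducible of dimension $k\leq d$. Let $\Phi$ be the Chow form of its projective closure, regarded as a polynomial in $k+1$ affine functions on $\mC^{d+1}$. Let $P(\zeta)$ be the vector of coefficients of the polynomial
$$
(b_0,\dots,b_k)\mapsto\Phi\big(b_0\cdot(\,\cdot-\zeta),\dots,b_k\cdot(\,\cdot-\zeta)\big).
$$
Then $V=\{P=0\}$. The same construction for $(V-c)/s$ gives a multiple of
$$
P_{c,s}:=P(c+s\,\cdot)/\|P(c+s\,\cdot)\|,
$$
where $\|\cdot\|$ is the Euclidean norm of the coefficients. Let $\calQ$ be the closure of the set of all $(P_{c,s},1/s)$ with $c$ real and $s\geq1$. It is compact and semialgebraic.

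Effective projective cycles of given dimension and degree form a compact space, on which the support varies continuously. Hence $P_{c_j,s_j}\to Q$ implies $(V-c_j)/s_j\to\{Q=0\}$. So the limit varieties are exactly the sets $\{Q=0\}$ with $(Q,0)\in\calQ$, and they are empty or of pure dimension $k$. Their family is closed under limits, real translations and positive dilations. By curve selection, for each $(Q,0)\in\calQ$ there is a real semialgebraic curve $c(s)$ with
\begin{equation}\label{curve}
P_{c(s),s}\to Q\quad\textrm{and}\quad|c(s)|\leq s^{O(1)}\qquad(s\to\infty).
\end{equation}

A point is not time-connected, since $\{\be\}$ is one of its limit varieties. The next lemma contains all that we shall use about time-connected varieties.

\begin{lemma}\label{geom}
Let $V$ be irreducible and time-connected, with $1\leq k\leq d$.
\begin{enumerate}
\item[(a)] For a limit variety $W$, let $W^\sharp$ be the closure of $\{(\xi/\tau,\tau):\zeta\in W,\ \tau\neq0\}$. Every local irreducible branch of $W^\sharp$ at the origin contains the germ of the axis.
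\item[(b)] If a limit variety $\calC$ is a complex cone, then each of its irreducible components contains the axis.
\item[(c)] There are $\gamma,\delta_0\in(0,1)$ such that, for every such cone $\calC$ and every $\delta\in(0,\delta_0)$, each regular point of $\calC$ of slope at most $\delta$ can be joined to points of arbitrarily small slope through regular points of slope less than $\delta^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $y=\xi/\tau$. Suppose that a branch $Z$ meets $\{y=0\}$ only at the origin. For small $\tau_0$, and then small $\eta$, the set $Z\cap\{|y|<\eta,\ 0<|\tau|<\tau_0\}$ corresponds to a closed analytic subset of $\Pi_\eta$. It is therefore a union of bounded components of $W\cap\Pi_\eta$. The function $\tau$ is open on $Z$, so $Z$ contains points $(y,\tau)\to0$ with $\tau>0$. The limit varieties $W/\tau$ then have bounded components in $\Pi_\eta$ through $(y,1)\to\be$, a contradiction.

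(b) On a component $\calC_1$ not containing $\be$ we have $|\tau|\leq C|\xi|$. If $C\eta<1$, then $(\calC_1+\be)\cap\Pi_\eta$ is bounded and contains $\be$. This is impossible, as $\calC+\be$ is a limit variety.

(c) Multiply the point by a complex number so that $\tau=1$. By Definition~\ref{tc}, the infimum of the slope bounds that work for all cones and all points of slope at most $\delta$ tends to $0$ with $\delta$. Connected components of semialgebraic families are semialgebraic, so this infimum is a semialgebraic function of $\delta$. Hence it is bounded by a positive power of $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{main}: necessity}

The implication (2) $\Rightarrow$ (1) is trivial. The idea for the next one is as follows. Suppose that $f_+$ is supported in the future and $f_-$ in the past. Controllability bounds $\widehat f_+$ on $V$ in terms of $\widehat f_+-\widehat f_-$. On a component violating Definition~\ref{tc} we make both transforms large while keeping their difference small.

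\begin{proof}[Proof of {\bf (1) $\Rightarrow$ (3)}]
Let $V=V_\fp$ be an associated variety. We may assume that $V\neq\mC^{d+1}$.

\smallskip\noindent{\em Step 1: an estimate.}
Since $\calR/\fp$ embeds in $\calM$, injectivity gives a differential operator mapping $\fB(M)$ onto $\fB_\fp:=\{w\in C^\infty:p(\partial)w=0,\ p\in\fp\}$. So $\fB_\fp$ is time-controllable. For integers $T\geq1$, consider the Fr\'echet space of pairs $(w,w')\in\fB_\fp^2$ with $w'=0$ for $t<0$ and $w'=w$ for $t>T-1$. The images of the maps $(w,w')\mapsto w$ cover $\fB_\fp$. By the Baire and open mapping theorems, one of these maps is onto and open. Fix that $T$.

If $f_\pm\in\calE'$ are supported in $\{\pm t\geq T\}$, then $\langle f_+,w\rangle=\langle f_+-f_-,w'\rangle$. By \eqref{FP} and the Banach--Steinhaus theorem, the distributions $f$ with $|\widehat f|\leq e^{L_*\lambda}$ on $V$ are equicontinuous on $\fB_\fp$. Taking exponentials for $w$, we find for each $L_*$ an $L'$ such that
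\begin{equation}\label{apriori}
|\widehat f_+-\widehat f_-|\leq e^{L_*\lambda}\textrm{ on }V\quad\Longrightarrow\quad|\widehat f_+|\leq e^{L'\lambda}\textrm{ on }V.
\end{equation}

\smallskip\noindent{\em Step 2: a claim, and the choice of $\delta$.}
Let $0<\eta\leq1$. We claim that there is a $\delta>0$ such that, for any limit variety $W$, no component $Z$ of $W\cap\Pi_\eta$ meeting $B(\be,\delta)$ satisfies
\begin{equation}\label{slack}
|\im\zeta|\geq\sigma(|\tau|-R_1)\quad\textrm{on }Z\cap\{|\xi|\leq\eta|\tau|/2\}
\end{equation}
for some $\sigma,R_1>0$.

Put $A=4(T+2)/\eta^2$ and $\eta_0=A^{-1/2}$. By dilating the Fourier transform of a test function, we get an entire function $\alpha(\xi)$ and an $L_0$ such that $\alpha(0)=1$, $|\alpha|\leq e^{L_0|\im\xi|}$, and
$$
|\tau|^6|\alpha(\xi)|\leq e^{L_0|\im\xi|-4}\quad\textrm{if }|\xi|=\eta_0|\tau|.
$$
Let $L=L_0+8A+2T+6$ and $N_0=2+(d+1)\deg P$, and take $L'$ from \eqref{apriori} for $L_*=2L+N_0$. Choose $\delta<1/(L'+2L)$ so small that on $B(\be,\delta)$
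$$
1/2<|\tau|<2,\qquad|\xi|<\eta_0|\tau|,\qquad 2+\log|\tau^6\alpha(\xi)|>1 .
$$
Suppose that $W=\{Q=0\}$ and $Z$ contradict the claim.

\smallskip\noindent{\em Step 3: local weights.}
Choose $R_0>\max(R_1,2)$ with $3+6\log R_0<\sigma(R_0-R_1)$. Choose $R_2$ and a smooth function $\chi$, increasing from $0$ on $[0,R_0]$ to $1$ on $[R_2,\infty)$, such that both functions
$$
\sigma(|\tau|-R_1)^+\mp(T+2)\chi(|\tau|)\im\tau
$$
are subharmonic. This holds if $\chi$ varies slowly enough in $\log|\tau|$, because the Laplacian of $|\tau|$ is $1/|\tau|$.

Let $q$ be a polynomial that vanishes on the singular set of $W$ but on no component of $W$, with $|q|\leq1$ for $|\zeta|\leq2R_2$. Fix $\zeta_0\in Z\cap B(\be,\delta)$ with $q(\zeta_0)\neq0$. On $\{\tau\ne0\}$ define the psh functions
\begin{align*}
v&=2+\log|\tau^6\alpha(\xi)|+2\kappa\log|q|,\\
\vartheta_\pm&=(L_0+4A)|\im\xi|+|\im\tau|+\sigma(|\tau|-R_1)^+\mp(T+2)\chi(|\tau|)\im\tau\\
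&\qquad\pm A\im\frac{\xi\cdot\xi}{\tau}+\kappa\log|q|-1,
\end{align*}
where the rational number $\kappa>0$ is so small that $v(\zeta_0)>1$. Also put
$$
\psi^0_\pm=L|\im\xi|+\max(\mp T\im\tau,\mp L\im\tau).
$$
For $|\xi|\leq|\tau|$ we have $\big|\im(\xi\cdot\xi/\tau)+|\xi/\tau|^2\im\tau\big|\leq4|\im\xi|$. With \eqref{slack}, this gives on $Z\cap\{|\xi|\leq\eta|\tau|/2\}$
\begin{equation}\label{upper}
\vartheta_\pm\leq L|\im\xi|+2|\im\tau|\mp b\im\tau+\kappa\log|q|-1,
\end{equation}
where $b=A|\xi/\tau|^2+(T+2)\chi(|\tau|)\in[0,2T+4]$. For $|\xi|\leq\eta_0|\tau|$ and $|\tau|\leq R_0$ it gives
\begin{equation}\label{lower}
\vartheta_\pm\geq L_0|\im\xi|+\sigma(|\tau|-R_1)^++\kappa\log|q|-1.
\end{equation}
Consider the compact sets
\begin{align*}
S_0&=\{1/2\leq|\tau|\leq R_0,\ |\xi|\leq\eta_0|\tau|,\ |q|\geq2q_0\},\\
S_1&=\{1/(4T+8)\leq|\tau|\leq R_2,\ |\xi|\leq\eta|\tau|/2,\ |q|\geq q_0\}.
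\end{align*}
For small $q_0>0$, the point $\zeta_0$ is interior to $S_0$, and
\begin{equation}\label{faces}
v<\min(\vartheta_+,\vartheta_-)\textrm{ on }\partial S_0,\qquad\vartheta_\pm<\psi^0_\pm\textrm{ on }Z\cap\partial S_1.
\end{equation}
The first inequality follows from \eqref{lower} and the choices of $\alpha$, $R_0$ and $q_0$. For the second, use \eqref{upper}. On the faces $|\xi|=\eta|\tau|/2$ and $|\tau|=R_2$ we have $b\geq T+2$. On the other two faces the terms $-1$ and $\kappa\log q_0$ suffice.

\smallskip\noindent{\em Step 4: global weights.}
The set $W$ is regular in $S_1$, so $Z_1:=Z\cap S_1$ has positive distance from the rest of $W\cap S_1$. Let $O$ be the set of interior points of $S_1$ at distance less than $\varrho$ from $Z_1$. If $\varrho$ is small, then $\vartheta_\pm\leq2L|\im\zeta|$ on $O$, and $\vartheta_\pm<\psi^0_\pm$ on $\overline O\cap\partial S_1$. Moreover, for some $\delta_1>0$ we have $|Q|\geq3\delta_1$ on
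$$
S=S_1\cap\{\varrho/2\leq\dist(\cdot,Z_1)\leq\varrho\}.
$$
Take $c=c(s)$ as in \eqref{curve}. Fix $N$ so large that, for all large $s$,
$$
\psi^1_\pm:=\psi^0_\pm+N\log^+(|P_{c,s}|/\delta_1)>\max(\vartheta_\pm,v)\quad\textrm{on }S.
$$
Define $\psi_\pm=\max(\psi^1_\pm,\vartheta_\pm)$ in $O$ and $\psi_\pm=\psi^1_\pm$ elsewhere. These functions are psh on $\mC^{d+1}$, and they are at most $2L|\im\zeta|$ where $|P_{c,s}|\leq\delta_1$.

By \eqref{faces}, the product of a cutoff near $\partial S_0$ and a cutoff across $S$ gives a function $\chi_0\in C_c^\infty(O\cap\operatorname{int}S_0)$, independent of $s$, such that $\chi_0=1$ near $\zeta_0$ and $v\leq\min(\psi_+,\psi_-)$ on the support of $\bar\partial\chi_0$.

\smallskip\noindent{\em Step 5: proof of the claim.}
Let $s\to\infty$ through integers for which $2\kappa s$ is an integer. Put $H=(e^2\tau^6\alpha)^sq^{2\kappa s}$, so that $|H|=e^{sv}$. H\"ormander's theorem \cite[Theorem~4.4.2]{HorSCV} gives solutions of $\bar\partial h_\pm=H\bar\partial\chi_0$ with
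$$
\int|h_\pm|^2e^{-2s\psi_\pm}(1+|\zeta|^2)^{-2}\leq\int|H\bar\partial\chi_0|^2e^{-2s\psi_\pm}\leq C.
$$
The functions $F_\pm=\chi_0H-h_\pm$ are entire, and $\psi_\pm\leq\psi^0_\pm+O(\log(3+|\zeta|))$. By the Paley--Wiener--Schwartz theorem, $F_\pm(\zeta)=\widehat f_\pm(c+s\zeta)$ with $f_\pm$ supported in $\{|x|\leq L,\ T\leq\pm t\leq L\}$.

For large $s$ and $\zeta\in(V-c)/s$, we have $|P_{c,s}|\leq\delta_1$ on the ball about $\zeta$ of radius $s^{-1}(1+|\zeta|)^{-\deg P}$. The mean value inequality for $F_+-F_-=h_--h_+$ on this ball gives
$$
|F_+(\zeta)-F_-(\zeta)|\leq Cs^{d+1}(1+|\zeta|)^{N_0}e^{2Ls|\im\zeta|}.
$$
By \eqref{curve}, this implies $|\widehat f_+-\widehat f_-|\leq s^{O(1)}e^{L_*\lambda}$ on $V$. Take $\zeta_s\in(V-c)/s$ with $\zeta_s\to\zeta_0$. Then \eqref{apriori} yields $|F_+(\zeta_s)|\leq s^{O(1)}e^{L'\delta s}$. Since $h_+$ is holomorphic near $\zeta_0$, we also have $|h_+(\zeta_s)|\leq s^{O(1)}e^{2L\delta s}$. This contradicts $|H(\zeta_s)|\geq e^s$, and the claim follows.

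\smallskip\noindent{\em Step 6: conclusion.}
Every local branch of a limit variety at a real point contains the germ of the line through that point parallel to the axis. Indeed, otherwise translate the point to $\be$. For small $\eta$ the branch then yields a bounded component in $\Pi_\eta$ through $\be$, and bounded components satisfy \eqref{slack}.

Now let $Z$ be any component of $W\cap\Pi_\eta$ meeting $B(\be,\delta)$. Since \eqref{slack} fails, there are $\zeta_j\in Z$ with $|\tau_j|\to\infty$ such that $\zeta_j/|\tau_j|$ tends to a real point $(\xi_*,\tau_*)\in\Pi_\eta$. The sets $Z/|\tau_j|$ have locally bounded volume. By Bishop's theorem \cite{Chi}, a subsequence converges to an analytic subset $Z_\infty$ of $\Pi_\eta$ of pure dimension $k$. It lies in a limit variety, and so it contains a branch of that variety at $(\xi_*,\tau_*)$. By the previous paragraph and analytic continuation, $Z_\infty$ contains $\{(\xi_*,\tau):\eta|\tau|>|\xi_*|\}$. Hence $Z$ contains a sequence with $|\tau|\to\infty$ and $\xi/\tau\to0$. The case $\eta>1$ follows from $\eta=1$, so $V$ is time-connected.
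\end{proof}

\section{Two maximum principles}

We first describe the idea behind sufficiency. Seen from a real centre, $V$ is close to a cone at all radii except those near a bounded number of transitions. We combine $\widehat f_+$ and $\widehat f_-$ into one psh function on a thin tube about the axis, and carry a bound for it from infinity down to the centre. Proposition~\ref{conical} carries the bound through a conical range, and Lemma~\ref{vertex} carries it through a transition. Each scale uses up an amount of control time proportional to the slope of the tube there, so the slopes must be summable.

In this section $V$ is as in Lemma~\ref{geom}. We start with a form of Hartogs' classical lemma.

\begin{lemma}\label{hartogs}
Let $Y$ be a relatively compact open subset of a Riemann surface, without compact components. Let $\omega$ be continuous on $\overline Y$, harmonic in $Y$, and equal to $0$ or $1$ at each boundary point. Let $u(z,s)$ be psh near $\overline Y\times\{h\leq\log|s|\leq h+H\}$, with $u\leq\sm$ where $\log|s|=h$ and where $\omega=1$. Then $u\leq\sm$ for $h\leq\log|s|\leq h+H\omega(z)$.
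\end{lemma}

\begin{proof}
Locally $\omega$ is the real part of a holomorphic function. So the maximum of $u(z,s)$ over $\log|s|=h+H\omega(z)$ is subharmonic in $z$, and hence at most $\sm$. Now apply the maximum principle in $s$.
\end{proof}

\subsection{Conical ranges}

For real $c$, let $P(c+\zeta)=\sum_iP_i(\zeta)$ be the decomposition into homogeneous parts. We call $(r,R)$, with $1\leq r<R$, a {\em conical range} if a single index $i$ maximizes $\|P_i\|s^i$ for all $s\in(r,R)$. If $R<\infty$, put
$$
\Lambda=\log(R/r),\qquad l(\zeta)=\log(|\zeta|/r),\qquad\nu(\zeta)=\min(l(\zeta),\Lambda-l(\zeta)).
$$
We call $l$ the {\em level} and $\nu$ the {\em depth}. For $s=re^l$ in the range,
\begin{equation}\label{nearcone}
P_{c,s}=P_i/\|P_i\|+O(e^{-\min(l,\Lambda-l)}),
\end{equation}
with a constant depending only on $V$.

\begin{proposition}\label{conical}
Let $K\geq4$ and $B=3K/\gamma$. There is an $a_0$, depending only on $V$ and $K$, with the following property. Let $c$ be real, let $(r,R)$ be a conical range with $R<\infty$, and let $a,b\geq a_0$ and $\Lambda\geq(a+b)^{3B}$. Define subsets of $V-c$ by
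\begin{align*}
X&=\{l<a^2\}\cup\{a^2\leq l<\Lambda-b,\ \rho<\nu^{-K}\},\\
X_0&=\{l\leq a\}\cup\{a\leq l\leq\Lambda-b^B,\ \rho\leq\nu^{-B}\},\\
X_\infty&=X\cap\{l>\Lambda-b^B\}.
\end{align*}
Then $\sup_{X_0}U\leq\sup_{X_\infty}U$ for every continuous psh function $U$ on $X$.
\end{proposition}

\begin{proof}
{\em Step 1: a maximum point.}
Take a sequence of counterexamples with $a,b\to\infty$. We rescale and work on $V'=(V-c)/r$. After adding a small multiple of $|\zeta|^2$, we may assume that $U$ has no local maximum. Let its maximum $\sm$ over the compact set $X_0$ be attained at $x$. Then $U\leq\sm$ on $X_0\cup X_\infty$, and there are points $x'$ arbitrarily near $x$ with $U(x')>\sm$. In particular $l(x)\geq a$.

For the rest of this proof put
$$
\nu=\nu(x),\qquad\eta=\nu^{-B},\qquad h=\nu^{\gamma/2},\qquad\sigma=\eta^{3\gamma/4}.
$$
Then $\nu\to\infty$. Either $l(x)=a$, which we call the {\em ball case}, or $\rho(x)\leq\eta$. We have $\sigma<\nu^{-2K}$ and $\sigma<(2h)^{-B}$. So for points of $V'$ of level less than $\Lambda-b$:
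\begin{enumerate}
\item[(i)] those of depth in $[h/2,\nu^2)$ and slope at most $\sigma$ lie in $X$;
\item[(ii)] $U\leq\sm$ at those of depth in $[h/2,2h]$ and slope at most $\sigma$;
\item[(iii)] $U\leq\sm$ at those of depth in $[h/2,\nu^2)$ and slope at most $\eta^2$.
\end{enumerate}
In the ball case, (i) and (ii) hold at levels below $\Lambda/2$ without any restriction on the slope. If $l(x)\geq\Lambda/2$ or $\nu^2\geq\Lambda/2$, then $\nu\geq b^B$. In these cases $h/2>b$, and the restriction on the level is automatic.

\smallskip\noindent{\em Step 2: an approximating cone.}
Fix a free ultrafilter and regard our sequences as elements of the ultrapower of $\mR$. Assertions are then meant for almost all indices. As in Robinson's construction of asymptotic numbers, call an element {\em moderate} if it is $O(\eta^{-C})$ for some constant $C$, and {\em negligible} if it is $O(\eta^C)$ for all $C$.

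The moderate elements form a convex valuation ring. Let $\mF$ be a maximal subfield of this ring containing $\mR(\eta)$. Then $\mF$ is real closed, and each moderate element differs negligibly from a unique element of $\mF$, its {\em reduction} \cite{DL}. Every positive element of $\mF$ lies between $\eta^C$ and $\eta^{-C}$ for some $C$. The reduction of a point of a closed bounded semialgebraic set defined over $\mF$ lies in that set. Semialgebraic objects over $\mF$ are represented by sequences of real objects of bounded complexity, to which ordinary analysis applies.

Let $Q$ be the reduction of $P_i/\|P_i\|$. Since $e^{-h}$ is negligible, \eqref{nearcone} shows that $(Q,0)$ is an $\mF$-point of $\calQ$. By the Tarski--Seidenberg principle, the cone $\calC=\{Q=0\}$ has pure dimension $k$ and satisfies Lemma~\ref{geom}(b) and (c) over $\mF$. Also, by \eqref{nearcone},
\begin{equation}\label{reduce}
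\zeta\textrm{ moderate},\ \ s\zeta\in V',\ \ h-1\leq\log|s|\leq\Lambda-h+1\quad\Longrightarrow\quad\zeta\textrm{ reduces to a point of }\calC.
\end{equation}
Over $\mF[i]$, choose a linear projection $\pi$ to $k$-space that is finite on $\calC$, and a nonconstant homogeneous polynomial $\Delta$ such that
$$
\calC^\circ=\calC\cap\{\Delta\circ\pi\neq0\}
$$
is an unramified covering of $\{\Delta\neq0\}$.

Consider points $\zeta\in\calC^\circ$ at which $|\zeta|$ and $1/|\Delta(\pi\zeta)|$ are bounded by a given element of $\mF$. There the sheets are separated by more than some positive $2\varrho\in\mF$. For $s$ as in \eqref{reduce} define
$$
\widetilde U(\zeta,s)=\max\{U(s\zeta'):s\zeta'\in V',\ \pi\zeta'=\pi\zeta,\ |\zeta'-\zeta|\leq\varrho\},
$$
with $\max\emptyset=-\infty$. By \eqref{reduce}, all these $\zeta'$ are negligibly close to $\zeta$. They therefore form a proper branched covering, independent of $\varrho$. Thus $\widetilde U$ is psh wherever the points $s\zeta'$ lie in $X$. Their level is $\log|s|+O(\log\nu)$, and $\log\nu=o(h)$.

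\smallskip\noindent{\em Step 3: moving off the branch locus.}
Write $x'=e^{l'}\zeta'$ with $|\zeta'|=1$, and let $p\in\calC$ be the reduction of $\zeta'$. Choose a positive $\varrho'<\eta$ in $\mF$ so small that $p$ is the only point of its fibre in $\overline{B(p,\varrho')}$. Then choose a small vector $v$ over $\mF[i]$ such that $\Delta(\pi p+zv)\neq0$ for $|z|=1$, and such that $\calC$ has no point on $\partial B(p,\varrho')$ over the disc $\{\pi p+zv:|z|\leq1\}$.

By \eqref{reduce}, $e^{-l'}V'$ has no point on that sphere over the disc $\{\pi\zeta'+zv:|z|\leq1\}$. Its part inside the sphere and over the open disc is an analytic set without isolated points. The maximum principle gives a point $\zeta''$ over the boundary circle with $U(e^{l'}\zeta'')>\sm$. The reduction $q$ of $\zeta''$ lies in $\calC^\circ$, and $\rho(q)\leq4\eta$ except in the ball case. For the point $q'\in\calC$ over $\pi\zeta''$ that is negligibly close to $q$, we have
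\begin{equation}\label{toobig}
\widetilde U(q',e^{l'})>\sm.
\end{equation}

Suppose that $\nu^2\geq\Lambda/2$. This is not the ball case, and $5\eta<\Lambda^{-K}$. Hence $\widetilde U(q',\cdot)$ is subharmonic for $h\leq\log|s|\leq\Lambda-h$. By (ii) it is at most $\sm$ on both boundary circles, contradicting \eqref{toobig}.

So $\nu^2<\Lambda/2$. We assume that $l(x)=\nu$. If $l(x)=\Lambda-\nu$, the same argument applies with $s$ replaced by $e^\Lambda/s$.

\smallskip\noindent{\em Step 4: propagation along a path.}
Call a point of $\calC^\circ$ defined over $\mF$ {\em good} if, on a neighbourhood of it whose radius belongs to $\mF$,
$$
\widetilde U\leq\sm\quad\textrm{for }h\leq\log|s|\leq h+H,\qquad\textrm{where }\nu^{3/2-o(1)}\leq H\leq\nu^{3/2}.
$$
By (iii), points of slope at most $\eta^3$ are good. By \eqref{toobig}, $q$ is not good.

Removing a complex hypersurface does not disconnect a manifold. So Lemma~\ref{geom} provides a semialgebraic path $\zeta(z)$, $0\leq z\leq1$, in $\calC^\circ$, defined over $\mF$, from a point of slope at most $\eta^3$ to $q$. Except in the ball case, its slope is less than $(4\eta)^\gamma$. We show that goodness propagates along this path.

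Let $f_1,f_2,\dots$ be the functions
$$
\zeta_j/A,\qquad 1/(A\Delta(\pi\zeta)),\qquad\xi_j/(32\eta^\gamma\tau),
$$
omitting the last group in the ball case. For large $A\in\mF$, all $|f_j|\leq1/4$ on the path. Divide the path into finitely many algebraic arcs, and discard the constant ones. Each arc extends to a compact Riemann surface $\Gamma$, on which $z$, $\zeta$ and the $f_j$ are meromorphic of bounded degree.

Let $\Sigma$ consist of the endpoints of the parameter interval and the finite values of $z$ at the points where $z$ ramifies or some $f_j$ equals $1$, $2$ or $\infty$. It suffices to treat an interval $(z_0,z_1)$ between consecutive real points of $\Sigma$, with $\zeta(z_0)$ good. By Schottky's theorem there is an absolute constant $c_0>0$ such that, for $z$ in this interval, our branch satisfies all $|f_j|\leq1/2$ on the disc about $z$ of radius $c_0\dist(z,\Sigma)$.

Choose $z_0'\in\mF$ slightly larger than $z_0$, and a closed disc $D_0$ about $z_0'$ with radius in $\mF$. We take $D_0$ so small that $4D_0$ lies in the disc just described, and that $\zeta(D_0)$ lies in the neighbourhood in the definition of goodness. Put
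$$
Y=\{\textrm{all }|f_j|<1\}\setminus D_0\subset\Gamma,
$$
and let $\omega$ be the harmonic measure of $\partial D_0$ in $Y$. The complement of $Y$ has no point components, so $\omega$ is continuous on $\overline Y$. We claim that for each $z_1'\in\mF$ slightly smaller than $z_1$,
\begin{equation}\label{hm}
\omega(z_1')\geq\exp\big(-O(\sqrt{\log\nu})\big)=\nu^{-o(1)}.
\end{equation}

We use Moser's device of estimating $\log\omega$. Let $\chi$ be a product of fixed cutoff functions of the $|f_j|$ and a cutoff about $D_0$. We take it compactly supported in $Y$, and equal to $1$ at the points outside $\frac32D_0$ where all $|f_j|\leq1/2$. By conformal invariance its Dirichlet integral is $O(1)$. Test the Laplace equation for $\omega$ against $\chi^2/\omega$ on the component of $Y$ adjacent to $D_0$. This gives
$$
\int\chi^2|\nabla\log\omega|^2\leq4\int|\nabla\chi|^2=O(1).
$$
Comparison in an annulus shows that $\omega\geq1/2$ on $\partial(2D_0)$. Cover the real segment from this circle to $z_1'$ by a chain of discs whose radii are a small fixed multiple of the distance to $\Sigma\cup\{z_0'\}$. The doubled discs can be taken with bounded overlap and inside $\{\chi=1\}$. That distance is at least some $\eta^C$, so $O(\log\nu)$ discs suffice. By Harnack's inequality and the mean value inequality for $|\nabla\omega|^2$, the oscillation of $\log\omega$ on each disc is at most a constant times the $L^2$ norm of $\nabla\log\omega$ on its double. Summing and using the Cauchy--Schwarz inequality proves \eqref{hm}.

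For a small vector $v$, let $\zeta^v$ be the point of $\calC$ over $\pi\zeta+v$ nearest to $\zeta$. There is a positive $v_0\in\mF$, independent of $z_1'$, such that for $|v|\leq v_0$ the map $\zeta^v$ is holomorphic near $\overline Y$, sends $D_0$ into the good neighbourhood, and (except in the ball case) has slope at most $\sigma/2$. By (i) and (ii), Lemma~\ref{hartogs} applies to $\widetilde U(\zeta^v,s)$. It gives
$$
\widetilde U(\zeta^v(z_1'),s)\leq\sm\quad\textrm{for }h\leq\log|s|\leq h+H\omega(z_1').
$$
If $z_1'$ is close enough to $z_1$, the points $\zeta^v(z_1')$ fill a neighbourhood of $\zeta(z_1)$ with radius in $\mF$. By \eqref{hm}, $\zeta(z_1)$ is good. After finitely many steps $q$ is good, a contradiction.
\end{proof}

\subsection{Transitions}

A function on a pure dimensional analytic set is {\em weakly psh} if it is locally bounded above, psh on the regular part, and equal at singular points to its upper limit from regular points. Its value at a point is then the maximum of a psh function over the fibre of the normalization. The next lemma is in the spirit of Tougeron's growth estimates on irreducible germs \cite{Tou}.

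\begin{lemma}\label{vertex}
Let $W$ be a limit variety of $V$, and let $\tau_2>0$. There are $\tau_1\in(0,\tau_2)$ and $C_0\geq1$ such that, for all small $\eta$, every weakly psh function $U$ that is bounded above on $W\cap\Pi_\eta\cap\{|\tau|<\tau_2\}$ satisfies
$$
\sup\{U:|\xi/\tau|<\eta^{C_0},\ |\tau|<\eta^{C_0}\}\leq\sm:=\sup\{U:|\tau|>\tau_1\}.
$$
\end{lemma}

\begin{proof}
We may assume that $0\in W^\sharp$. Take a resolution of $W^\sharp$ whose fibre over $0$ is a finite union of compact connected smooth hypersurfaces (points if $k=1$). The function $U$ extends to a psh function on the preimage of $\{|y|<\eta,\ |\tau|<\tau_2\}$, where $y=\xi/\tau$.

The connected components of the fibre correspond to the branches of $W^\sharp$ at $0$. By Lemma~\ref{geom}(a) and properness, each component contains the centre of a small analytic disc on which $y=0$, $|\tau|<\tau_2$, and $\tau$ vanishes only at the centre. Choose $\tau_1$ smaller than $|\tau|$ on the boundaries of these discs. Translating the discs in a chart and using the maximum principle, we get $U\leq\sm$ on balls of radius $c\eta$ about their centres.

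Let $E$ be one of the hypersurfaces, and suppose that $U\leq\sm$ on a ball of radius $\varrho\leq c\eta$ about a fixed point of $E$. We claim that $U\leq\sm$ within distance $r=\varrho^C$ of $E$, for a suitable constant $C$ and small $\varrho$. Let $\sm'$ be the larger of $\sm$ and the maximum of $U$ within distance $r$ of $E$.

Use a chart $(z,s)$, $|z|<3$, centred at the given point, with $E=\{s=0\}$. Then $U\leq\sm'$ for $|s|\leq c'r$, and also for $|z|,|s|\leq c'\varrho$. Apply Lemma~\ref{hartogs} to the annuli $c'\varrho<|z|<2$ in the lines through $z=0$. This gives $U\leq\sm'$ for $|z|\leq1$ and $|s|\leq c're^G$, where $G=(C-1)/2$.

In a chart centred at a point already reached, the same lemma applies with a fixed annulus. It gives the same conclusion with $G$ replaced by $\theta G-O(1)$, where $\theta>0$ is fixed. Finitely many steps cover $E$. So for large $C$ we have $U\leq\sm'$ within distance $2r$ of $E$. If $\sm'>\sm$, then $U$ attains an interior maximum in this connected neighbourhood and is constantly $\sm'$, which is false on the given ball. This proves the claim.

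Applying it successively to intersecting hypersurfaces, we get $U\leq\sm$ within a distance $\eta^{C'}$ of the whole fibre. The \L ojasiewicz inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{main}: sufficiency}

\subsection{Joining the past and the future}

Let $u_+,u_-$ be psh or weakly psh functions on an analytic set $X$. Suppose that, for some function $g$ and some constant $\kappa\geq0$,
\begin{equation}\label{pair}
u_\pm\leq\max(u_\mp,g)+\kappa.
\end{equation}
For $\epsilon>0$ define
$$
\Theta_\epsilon=u_\pm+\epsilon|\im\tau|\quad\textrm{where }\pm\im\tau>0,
$$
and $\Theta_\epsilon=\max(u_+,u_-)$ where $\tau$ is real. Also put
$$
\beta(\tau)=\frac{|\im\tau|+|\tau|^2}{1+2|\im\tau|+|\tau|^2}=1-\re\frac1{1+|\im\tau|-i\re\tau}.
$$
Then $0\leq\beta\leq\min(|\tau|,|\im\tau|+|\tau|^2)$, and $\beta\geq1/2$ for $|\tau|\geq1$. The function $|\im\tau|-\beta$ is subharmonic, because $\beta$ is harmonic off the real line and its normal derivatives there are at most $1$.

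\begin{lemma}\label{glue}
Let $D(\tau)=\sum_jc_js_j\beta(\tau/s_j)$, where $c_j,s_j>0$ and $\sum c_j\leq\epsilon/2$. Suppose that $g+\kappa-D\leq\sm$ on $X\cap\{|\im\tau|<h\}$ for some $h>\kappa/\epsilon$. Then there is a psh (respectively weakly psh) function $U$ on $X$ with
$$
\max(\sm,\Theta_\epsilon-D)\leq U\leq\max(\sm,\Theta_\epsilon-D+\kappa).
$$
It is continuous if $e^{u_\pm}$ are continuous.
\end{lemma}

\begin{proof}
Let $c=\sum c_j$ and $y=\im\tau$. The functions $v_\pm=u_\pm\pm(\epsilon-c)y+c|y|-D$ are psh, and $v_\pm=\Theta_\epsilon-D$ for $\pm y>0$. For $0\leq\mp y<h$, \eqref{pair} gives
$$
v_\pm\leq\max(v_\mp+\kappa-\epsilon|y|,\ \sm).
$$
Choose $h'\in(\kappa/\epsilon,h)$. Let $U$ be the maximum of $\sm$, of $v_+$ where $y>-h'$, and of $v_-$ where $y<h'$. Each $v_\pm$ is dominated by the other terms near the place where it is dropped, so $U$ has the stated properties.
\end{proof}

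If $\kappa=0$, $g$ is continuous, and $g-D<\sm$ where $\tau$ is real, then the lemma applies locally. It shows that $\max(\sm,\Theta_\epsilon-D)$ is itself weakly psh.

\begin{lemma}\label{transition}
Let $V$ be as in Lemma~\ref{geom}, and let $W$ be a limit variety of $V$. Let $u_\pm$ be weakly psh on $W$ and satisfy \eqref{pair} with $\kappa=0$ and $g=|\im\zeta|(C+\log(1+|\zeta|))$. Suppose that $\Theta_\epsilon\leq o(|\tau|)$ on the points of the axis in $W$ as $\tau\to\infty$. Then there is a $K\geq4$ such that, for all large $\nu$,
$$
\Theta_{\epsilon/2}(\zeta)\leq\nu^{-3}|\zeta|\quad\textrm{if }\zeta\in W,\ |\zeta|=e^{-\nu},\ \rho(\zeta)\leq\nu^{-K}.
$$
\end{lemma}

\begin{proof}
If $0\notin W^\sharp$, there is nothing to prove. Otherwise $W$ contains the axis. Outside a finite subset of the axis, the points of the normalization above it are locally given by holomorphic sections. So there $u_\pm$ agree with subharmonic functions on $\mC$, and these satisfy \eqref{pair}.

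Let $c,\sm>0$ be small, and let $D=cS\beta(\tau/S)$ with $S$ large. On the axis, $\max(\sm,\Theta_\epsilon-D)$ is subharmonic, and it equals $\sm$ for $|\tau|=S$. Hence $\Theta_\epsilon\leq\sm+c|\tau|$ for $|\tau|\leq S$. It follows that $\Theta_\epsilon\leq0$ on the axis outside the finite set. In particular this holds for $0<|\tau|\leq\tau_2$, for some $\tau_2<1$.

Take $\tau_1$ and $C_0$ from Lemma~\ref{vertex}. Put $K=5C_0+1$ and $\eta=\nu^{-5}$, and work on $W\cap\Pi_\eta\cap\{|\tau|<\tau_2\}$. There $g\leq C_1\eta|\tau|$ for real $\tau$. Let $\sm=2C_1\eta e^{-\nu}$ and
$$
D=\frac\epsilon4\tau_1\beta(\tau/\tau_1)+\sum_{0\leq j\leq\nu+1}6C_1\eta\,e^{-j}\beta(e^j\tau).
$$
Then $g-D<\sm$ for real $\tau$, so $U=\max(\sm,\Theta_\epsilon-D)$ is weakly psh when $\nu$ is large. For $|\tau|>\tau_1$ and large $\nu$, upper semicontinuity gives $\Theta_\epsilon\leq\epsilon\tau_1/8\leq D$, so that $U=\sm$. By Lemma~\ref{vertex}, at the points in the statement
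$$
\Theta_\epsilon\leq\sm+D\leq\frac\epsilon4|\im\tau|+O(\nu^{-4})|\zeta|.
$$
This proves the lemma.
\end{proof}

\subsection{The main estimate}

\begin{proposition}\label{estimate}
Let $V$ be irreducible and time-connected, and let $\epsilon,L>0$. There is an $L'$ with the following property. Let $\zeta_0\in V$, let $f_\pm\in\calE'$ be supported in $\{\pm t\geq\epsilon\}$, and suppose that
\begin{equation}\label{hyp}
\log|\widehat f_+(\zeta)-\widehat f_-(\zeta)|\leq\lambda(\zeta)\Big(L+\log^+\log^+\frac{|\zeta|}{1+|\zeta_0|}\Big)\qquad(\zeta\in V).
\end{equation}
Then $\log|\widehat f_+(\zeta_0)|\leq L'\lambda(\zeta_0)$.
\end{proposition}

\begin{proof}
If $V=\mC^{d+1}$, add a space variable, and replace $V$ by the time-connected hyperplane $\{\xi_{d+1}=0\}$ and $f_\pm$ by $f_\pm\otimes\delta_0$. So we may assume that $V$ is as in Lemma~\ref{geom}.

Suppose that $\log|\widehat f_+(\zeta_0)|/\lambda(\zeta_0)\to\infty$ along a sequence of data, whose index $j$ we suppress. Constants may depend on the sequence, but not on $j$. Put $c=\re\zeta_0$, $\lambda_0=\lambda(\zeta_0)$ and $u_\pm(\zeta)=\log|\widehat f_\pm(c+\zeta)|$. Let $g(\zeta)$ be the right side of \eqref{hyp} at $c+\zeta$. Then \eqref{pair} holds on $V-c$ with $\kappa=\log2$.

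The index maximizing $\|P_i\|s^i$ changes at no more than $\deg P$ values of $s$, all of which are $O(1+|c|)$. After passing to a subsequence, we therefore have conical ranges
$$
(r_1,\infty),\ (r_2,R_2),\ \dots,\ (r_N,R_N)
$$
such that $R_i/r_i\to\infty$, the ratios $r_i/R_{i+1}\geq1$ and $r_N/\lambda_0\geq1$ are bounded, and $r_1=O(1+|\zeta_0|)$.

In the $i$th range we use the sets of Proposition~\ref{conical}, with $a$ large and fixed. We show by induction that, for suitable $K=K_i$ and $\epsilon_i>0$,
\begin{equation}\label{top}
\Theta_{\epsilon_i}\leq\nu^{-2}|\zeta|\quad\textrm{on }X_\infty.
\end{equation}
For $i>1$, this is asserted for every sufficiently large fixed $b$ and all large $j$. For $i=1$, take $K=4$ and $\epsilon_1=\epsilon$, truncate the range at $\Lambda=(a+b)^{3B}$, and let $b=b_j\to\infty$. The supports of $f_\pm$ give $\Theta_\epsilon\leq C_j(|\xi|+\log(3+|\zeta|))$. So \eqref{top} holds for $i=1$ if $b_j$ is large enough.

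\smallskip\noindent{\em Step 1: descending through a range.}
Assume \eqref{top}, and write $r=r_i$. On $X\cap\{|\im\tau|<1/\epsilon_i\}$ we have
$$
\lambda(c+\zeta)\leq|\xi|+1/\epsilon_i+\lambda_0+\log(1+|\zeta|).
$$
As $1\leq\lambda_0\leq r$, this is at most $2\nu^{-4}|\zeta|$ where $l\geq a^2$. The second factor of $g$ is bounded on $X$ if $i>1$. If $i=1$, it is at most $C+\log(1+l^+)$, which is $O(\log\nu)$ where $l\geq a^2$. So for large $a$ and $b$,
$$
g+\log2\leq\nu^{-2}|\zeta|\quad\textrm{on }X\cap\{l\geq a^2,\ |\im\tau|<1/\epsilon_i\}.
$$
Where $l<a^2$, we have $g+\log2\leq\sm:=C_ar$ with $C_a\geq1$. Summing over integers $l$, put
$$
D(\tau)=\sum_{a^2-2\leq l\leq\Lambda-b}\frac{100}{\min(l,\Lambda-l)^2}\,re^l\,\beta\Big(\frac{\tau}{re^l}\Big).
$$
Then $D\geq\nu^{-2}|\zeta|$ on $X\cap\{l\geq a^2\}$. Given $\delta\in(0,\epsilon_i/2)$, the coefficients $100/\min(l,\Lambda-l)^2$ sum to less than $\delta$ once $a$ and $b$ are large. Lemma~\ref{glue} gives a continuous psh function $U$ on $X$, and $U\leq\sm$ on $X_\infty$ by \eqref{top}. Proposition~\ref{conical} now yields, for large $j$,
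\begin{equation}\label{bottom}
\Theta_{\epsilon_i}\leq C_ar_i+\delta|\tau|\quad\textrm{on }X_0.
\end{equation}
Together with \eqref{pair}, this gives $u_\pm\leq C_a'r_i$ for $|\zeta|\leq e^ar_i$. If $i=N$, it follows that $u_+(\zeta_0-c)\leq C\lambda_0$, which is the desired contradiction.

\smallskip\noindent{\em Step 2: passing to the next range.}
Let $i<N$ and $R=R_{i+1}$. Along a subsequence, $(V-c)/R$ tends to a limit variety $W$. For $\zeta\in W$, let $u^*_\pm(\zeta)$ be the largest upper limit of $u_\pm(R\zeta_j)/R$ over sequences $\zeta_j\in(V-c)/R$ tending to $\zeta$. These functions are upper semicontinuous. They are locally bounded above, since $a$ is arbitrary in Step~1.

Near a regular point of $W$, the approximating sets are branched coverings of $W$. The maxima over their fibres are psh, and so $u^*_\pm$ are psh there. At a singular point, apply the maximum principle over small discs whose boundaries avoid the branch locus, as in Step~3 of the proof of Proposition~\ref{conical}. This shows that the value there is the upper limit from regular points. Thus $u^*_\pm$ are weakly psh.

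Since $\lambda_0/R\to0$ and $R=O(1+|\zeta_0|)$, they satisfy \eqref{pair} with $\kappa=0$ and with $g$ as in Lemma~\ref{transition}. Let $\Theta^*$ denote the functions $\Theta$ formed from $u_\pm^*$. If $\zeta_j$ tends to a point of the axis, then $R\zeta_j\in X_0$ for large $j$. So \eqref{bottom} gives $\Theta^*_{\epsilon_i}\leq C_\delta+\delta|\tau|$ on the axis for every $\delta>0$. (At real $\tau$ we also use \eqref{pair}.)

Lemma~\ref{transition} now supplies an exponent $K_{i+1}$. Put $\epsilon_{i+1}=\epsilon_i/2$. For fixed large $b$, the limit points of $X_\infty/R$ in the next range satisfy $|\zeta|=e^{-\nu}$ with $b\leq\nu\leq b^B$, and $\rho\leq\nu^{-K_{i+1}}$. At these points $\Theta^*_{\epsilon_{i+1}}\leq\nu^{-3}|\zeta|<\nu^{-2}|\zeta|$. By compactness, \eqref{top} holds for $i+1$ and all large $j$. This completes the induction.
\end{proof}

\begin{proof}[Proof of {\bf (3) $\Rightarrow$ (2)}]
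Let $w\in\fB(M)$ and $\epsilon>0$. By linearity and translation in time, it suffices to find $w'\in\fB(M)$ with $w'=0$ for $t<-\epsilon$ and $w'=w$ for $t>\epsilon$.

For integers $L\geq1$, let $L'(L)$ be a constant as in Proposition~\ref{estimate} that works for all $V_a$. Represent $w$ as in \eqref{FP}. Choose a positive integer valued step function $L(\zeta_0)$ of $|\zeta_0|$ that tends to infinity so slowly that
$$
C:=\sum_a\int e^{L'(L(\zeta_0))\lambda(\zeta_0)}\,d|\mu_a|(\zeta_0)<\infty.
$$
The function
$$
\ell(\zeta)=\inf_{\zeta_0}\Big(L(\zeta_0)+\log^+\log^+\frac{|\zeta|}{1+|\zeta_0|}\Big)
$$
tends to infinity with $|\zeta|$. Hence the seminorm
$$
\|f\|_*=\max_a\ \sup_{V_a}|\partial_a\widehat f|\,e^{-\ell\lambda}
$$
is bounded on bounded subsets of the bornological space $(\calE')^n$, and so it is continuous.

Let $f_\pm\in(\calE')^n$ be supported in $\{\pm t\geq\epsilon\}$. Then $\partial_a\widehat f_\pm$ are transforms of scalar distributions supported in the same half-spaces. Proposition~\ref{estimate} and \eqref{FP} give
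$$
|\langle f_+,w\rangle|\leq C\|f_+-f_-\|_* .
$$
By the Hahn--Banach theorem and the reflexivity of $C^\infty$, there is a smooth $w'$ such that $\langle f_+-f_-,w'\rangle=\langle f_+,w\rangle$ for all such pairs, and $|\langle f,w'\rangle|\leq C\|f\|_*$ for all $f$. The seminorm vanishes on $M(-\partial)^\top(\calE')^m$, so $w'\in\fB(M)$. The identity shows that $w'$ has the required past and future.
\end{proof}

\begin{example}[Evolution equations]
Let $p=\tau-q(\xi)$ with $\deg q\geq2$. After translation and dilation by $s$, the coefficient of $\tau$ has modulus $s$, while the norm is at least a constant times $s^2$. So all limit varieties are unions of lines parallel to the axis, and $\fB(p)$ is time-controllable. This covers the diffusion equation (compare \cite{Jon}), whose spatially periodic behaviour is autonomous \cite{Sas14}.
\hfill$\Diamond$
\end{example}

\begin{example}\label{single}
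Suppose that the principal part $p_0$ of a nonconstant polynomial $p$ has no real zeros off the axis. Then, whatever the lower order terms, $\fB(p)$ is time-controllable if and only if every irreducible factor of $p_0$ vanishes at $\be$.

Indeed, we may apply Definition~\ref{tc} to the union $\{p(i\zeta)=0\}$ of the associated varieties. The cone $\calC=\{p_0=0\}$ is a limit variety, so necessity follows from Lemma~\ref{geom}(b). Conversely, consider a nonempty limit variety, obtained as in \eqref{curve}. If $|c(s)|/s\to\infty$, then $c/|c|\to\pm\be$. For real $\theta$, Puiseux expansion gives $s'$ with $s'/s\to1$ and $c(s')=c(s)+\theta s\be+o(s)$. So the limit is a union of lines parallel to the axis.

Otherwise the limit is $\calC+c$ with $c$ real. Let $\zeta$ be a regular point of it in $B(\be,\delta)$, with $\delta$ small. If $|\zeta-c|<\sqrt\delta$, then the component through $\zeta$ in $\Pi_\eta$ contains a whole branch at the vertex $c$, and hence the ray $c+[0,\infty)\be$. If $|\zeta-c|\geq\sqrt\delta$, then the direction of $\zeta-c$ is nearly real, so its slope tends to $0$ with $\delta$. Follow the complex line through $c$ and $\zeta$ far out inside $\Pi_\eta$. Then move towards the axis along a dilated local branch of $\calC$ at $\be$.
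\hfill$\Diamond$
\end{example}

\section{Proof of Corollary~\ref{decide}}

\begin{proof}
The set $\calQ$ depends semialgebraically on the coefficients of $P$, and the regular part of $\{Q=0\}$ depends semialgebraically on $Q$. The irreducible components in Definition~\ref{tc} are the closures in $\Pi_\eta$ of the connected components of the regular part of $\{Q=0\}\cap\Pi_\eta$. In a semialgebraic family, lying in the same connected component is a semialgebraic relation, and it can be computed by cylindrical decomposition \cite{BPR}. So time-connectedness is expressed by a computable first order formula over $\mR$ in the coefficients of $P$.

If the size and the degree of $M$ are bounded, then its associated primes are generated in bounded degree and are annihilators of elements of bounded degree. Being such a prime is a first order condition on the coefficients \cite{Sei,DS}. The degrees of the Chow forms are then bounded too, and these forms are definable up to a scalar. The first assertion follows from Theorem~\ref{main} and the Tarski--Seidenberg theorem.

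If the coefficients of $M$ are algebraic numbers, then the associated primes and their Chow forms can be computed \cite{Sei}. Tarski's algorithm decides the resulting sentences.
\end{proof}

\begin{example}
Let $p=\xi_1^2+\xi_2^2+a\xi_2\tau$ with $a\in\mC$. If $a$ is zero or nonreal, then $\fB(p)$ is time-controllable by Example~\ref{single}. If $a$ is real and nonzero, then the limit variety $\{p=0\}$ contains the real point $(0,-a,1)$, but not the line through it parallel to the axis. By Step~6 of Section~3, $\fB(p)$ is then not time-controllable. So real and imaginary parts must be separated in Corollary~\ref{decide}.
\hfill$\Diamond$
\end{example}

\begin{remark}
Theorem~\ref{main} concerns smooth trajectories, and it gives no bound on the spatial growth of the connecting trajectory. We have not determined whether time-connectedness also characterizes time-controllability in $\mathcal{D}'(\mR^{d+1})$.
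\end{remark}

\begin{thebibliography}{99}

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}. 2nd edition, Springer, 2006.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{BMT} R.W. Braun, R. Meise and B.A. Taylor. The geometry of analytic varieties satisfying the local Phragm\'en--Lindel\"of condition and a geometric characterization of the partial differential operators that are surjective on $\mathcal{A}(\mR^4)$. {\em Trans. Amer. Math. Soc.}, 356, 2004.

\bibitem{Chi} E.M. Chirka. {\em Complex Analytic Sets}. Kluwer, 1989.

\bibitem{DL} L. van den Dries and A.H. Lewenberg. $T$-convexity and tame extensions. {\em J. Symbolic Logic}, 60, 1995.

\bibitem{DS} L. van den Dries and K. Schmidt. Bounds in the theory of polynomial rings over fields. A nonstandard approach. {\em Invent. Math.}, 76, 1984.

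\bibitem{Ehr} L. Ehrenpreis. {\em Fourier Analysis in Several Complex Variables}. Wiley, 1970.

\bibitem{Hor73} L. H\"ormander. On the existence of real analytic solutions of partial differential equations with constant coefficients. {\em Invent. Math.}, 21, 1973.

\bibitem{Hor} L. H\"ormander. {\em The Analysis of Linear Partial Differential Operators II}. Springer, 1983.

\bibitem{HorSCV} L. H\"ormander. {\em An Introduction to Complex Analysis in Several Variables}. 3rd edition, North-Holland, 1990.

\bibitem{Jon} B.F. Jones, Jr. A fundamental solution for the heat equation which is supported in a strip. {\em J. Math. Anal. Appl.}, 60, 1977.

\bibitem{Kal} T. Kalmes. An approximation theorem of Runge type for kernels of certain non-elliptic partial differential operators. arXiv:1804.08099.

\bibitem{Lit} W. Littman. Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients. {\em Ann. Scuola Norm. Sup. Pisa (4)}, 5, 1978.

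\bibitem{Pal} V.P. Palamodov. {\em Linear Differential Operators with Constant Coefficients}. Springer, 1970.

\bibitem{PS} H.K. Pillai and S. Shankar. A behavioral approach to control of distributed systems. {\em SIAM J. Control Optim.}, 37:388--408, 1999.

\bibitem{PW} J.W. Polderman and J.C. Willems. {\em Introduction to Mathematical Systems Theory}. Springer, 1998.

\bibitem{Sas04} A.J. Sasane. The elusive iff test for time-controllability of behaviours. In {\em Unsolved Problems in Mathematical Systems and Control Theory} (V.D. Blondel and A. Megretski, editors), 36--39, Princeton University Press, 2004.

\bibitem{Sas14} A.J. Sasane. Algebraic characterization of autonomy and controllability of behaviours of spatially invariant systems. {\em Math. Control Relat. Fields}, 4:115--124, 2014. arXiv:1208.6496.

\bibitem{SC} A.J. Sasane and M.K. \c{C}aml{\i}bel. Approximate time-controllability versus time-controllability. {\em Proceedings of MTNS}, Notre Dame, 2002.

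\bibitem{STW} A.J. Sasane, E.G.F. Thomas and J.C. Willems. Time-autonomy versus time-controllability. {\em Systems Control Lett.}, 45:145--153, 2002.

\bibitem{Sei} A. Seidenberg. Constructions in algebra. {\em Trans. Amer. Math. Soc.}, 197, 1974.

\bibitem{Tou} J.-Cl. Tougeron. Courbes analytiques sur un germe d'espace analytique et applications. {\em Ann. Inst. Fourier}, 26, 1976.

\end{thebibliography}

\end{document}
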